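# Depth Collapse for Smooth Input Convex Transport Maps from a Gaussian, with Consequences for Optimal Transport Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the bias and the variance of the input convex neural networks (ICNNs) used in optimal transport particle filters. The networks have scalar activations, depth $\ell$, and any width. The main result is a depth collapse. Suppose an ICNN on $\mathbb R^d$ has a $\beta$-Lipschitz gradient. Then, in Gaussian $L^2$, this gradient is within $\varepsilon\beta\sqrt d$ of the gradient of a one-hidden-layer network with signed weights and at most $Cd\log^C(\ell+2)$ neurons, where $C$ depends only on $\varepsilon$. A companion inequality covers nonsmooth networks with a fixed quadratic growth bound. It gives two lower bounds under the Gaussian measure, valid in high dimension for any width and for depth up to $\exp(d^c)$. For a class of weakly nonlinear sensors, such networks improve on the Kalman update by at most a constant factor. They also cannot approximate the gradient of the conjugate of an explicit one-hidden-layer ICNN. On the statistical side, for Lipschitz networks that are input convex jointly in the state and the observation, and for bounded data, the generalization error is polynomial in dimension and depth and independent of width.

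## I. Introduction

Transport methods implement Bayes' rule by moving samples instead of reweighting them. In the optimal transport particle filter (OTPF) of Al-Jarrah, Hosseini and Taghvaei [1], which builds on [2], the map is the gradient of a convex potential fitted to simulated data. Under stability and smoothness assumptions, [1] bounds the filtering error by the square root of an optimization gap. The gap splits into a representation error (bias) and a generalization error (variance). These terms decide whether the filter escapes the curse of dimensionality, and their analysis is left open in [1].

The usual way to enforce convexity is an ICNN [3], [4]. ICNNs are universal, by a construction that spends one layer on each affine piece [5]. Depth lower bounds for piecewise linear ICNNs and the associated polytopes appear in [6], [7]. Hertrich and Loho [8] use extension complexity to prove exponential size lower bounds for the worst-case approximation of combinatorial support functions. The statistical analyses [9], [10] bound the estimation error through covering numbers of the chosen class.

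Without sign constraints on the weights, depth can save exponentially many neurons [11], also under the Gaussian measure [12]. One might therefore hope that a large, deep ICNN represents far more than the one-hidden-layer network used in [1]. The aim of this paper is to show that it does not, for smooth maps from a Gaussian at fixed accuracy per coordinate, once the shallow network may have signed weights. The results are as follows.

1. **Depth collapse** (Proposition 1). The gradient of a smooth ICNN of any width and depth $\exp(d^{o(1)})$ is approximated, under the Gaussian measure, by one signed hidden layer of $d^{1+o(1)}$ neurons.
2. **A single-neuron test** (Propositions 2 and 3). Under the Gaussian measure, an ICNN of quadratic growth can correlate with a Lipschitz vector field only if a single ridge function does. The loss is polylogarithmic in the depth. This yields filtering problems with a bias that no increase in width removes.
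3. **Variance independent of width** (Proposition 4). For Lipschitz, jointly input convex networks and bounded data, polynomially many samples in dimension and depth suffice. No bound on the weights is imposed.
4. **ICNNs are not closed under conjugation** (Proposition 5). The conjugate of a well-conditioned one-hidden-layer ICNN can require depth $\exp(d^c)$ from any ICNN with a fixed quadratic growth bound. This gives a rigorous reason for a relaxation adopted in [1] on empirical grounds.

The proofs view an ICNN as an optimal stopping problem. The growth of the function controls the total size of the payoffs, and smoothing a stopping problem costs only the logarithm of its horizon. Several ingredients are borrowed. Normalizing weights into a Markov chain comes from the study of path norms [13], [14]. Log-sum-exp smoothing is standard in dynamic programming [15] and in high-dimensional limit theorems [16]. The final sampling step is Maurey's argument, as used by Barron [17].

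Section II fixes the setting, and Section III proves the structural lemma. Section IV treats bias and variance. Section V treats the min-max formulation.

## II. Problem Formulation

### A. The variational problem

Let $X\in\mathbb R^d$ be the state, $Y$ the observation, and $\bar X$ a copy of $X$ independent of $(X,Y)$. The OTPF minimizes
$$J(f)=\mathbb E[f(\bar X;Y)+f^*(X;Y)]\tag{1}$$
over a class $\mathcal F$ of functions that are convex in $x$. Here $f^*$ is the conjugate in $x$. If $X$ has a density and finite variance, a minimizer $\bar f$ over all such functions gives the Brenier map $\nabla_x\bar f(\cdot;y)$ from the prior to the posterior [2].

The representation gap is $\epsilon_{\mathcal F}=\inf_{\mathcal F}J-J(\bar f)$. If $\nabla_xf$ is $\beta$-Lipschitz in $x$, then [1, Lemma 2], [18]
$$\mathbb E|\nabla_xf(\bar X;Y)-\nabla_x\bar f(\bar X;Y)|^2\le2\beta\,(J(f)-J(\bar f)).\tag{2}$$
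This follows from $f(x)+f^*(z)-\langle x,z\rangle\ge|z-\nabla f(x)|^2/(2\beta)$ at $z=\nabla\bar f(x)$.

### B. Input convex networks

**Definition 1.** An *ICNN* is a function $g=a_0+\sum_jw_{0j}z_j$ on $\mathbb R^d$, built from finitely many neurons
$$z_j=\sigma_j\Big(a_j+\sum_{k>j}w_{jk}z_k\Big).$$
The $a_j$ are affine, the $w_{jk}$ are nonnegative, and each $\sigma_j:\mathbb R\to\mathbb R$ is convex and nondecreasing. The *depth* is the largest number of neurons in a chain of nonzero connections.

The activations may differ between neurons, and all skip connections are allowed. A convex function of one affine form is a sum of two neurons, so convex quadratics are included. A partially input convex network $f(x;y)$ [3] is an ICNN for each fixed $y$.

**Definition 2.** A convex function $g$ has *$\beta$-growth* if, for some vector $a$,
$$g(x)\le g(0)+\langle a,x\rangle+\beta(d+|x|^2)\qquad\text{for all }x.$$

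This holds if $\nabla g$ is $\beta$-Lipschitz, which is the assumption in the error analysis of [1]. It also holds if $g$ is $\beta\sqrt d$-Lipschitz. After scaling and subtracting an affine function, we may assume
$$g(0)=0,\qquad g(x)\le d+|x|^2.\tag{3}$$

### C. Notation

Throughout, $\ell\ge1$ bounds the depth and $L=\log(\ell+2)$. Constants $c,C$ are absolute unless a dependence is indicated, and may change from line to line. We write $\gamma=N(0,I_d)$, $G\sim\gamma$, and $\|\cdot\|$ for the $L^2(\gamma)$ norm.

A random vector $X$ is *admissible* if $\mathbb Ee^{\langle u,X\rangle}\le e^{2|u|^2}$ for all $u$. Then $\mathbb EX=0$, $\mathbb E|X|^2\le4d$, and $\mathbb P(\langle\theta,X\rangle>s)\le e^{-s^2/8}$ for unit $\theta$ and $s\ge0$. A centered 2-Lipschitz image of a standard Gaussian is admissible.

The *nuclear norm* $\|A\|_*$ of a $k$-tensor is the infimum of $\sum_i|u_{i1}|\cdots|u_{ik}|$ over decompositions $A=\sum_iu_{i1}\otimes\dots\otimes u_{ik}$. It is submultiplicative under tensor products. By polarization, a symmetric $A$ can be written as
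$$A=\sum_ic_i\theta_i^{\otimes k},\qquad|\theta_i|=1,\qquad\sum_i|c_i|\le C_k\|A\|_*.\tag{4}$$

Let $\varphi_j$ be the Hermite component of degree $j$ of a scalar or vector function $\varphi$. Let $\mathrm{He}_j$ be the monic Hermite polynomial. Put $U_\rho\varphi(x)=\mathbb E\varphi(\rho x+\eta G)$, where $\eta=\sqrt{1-\rho^2}$. We use three standard facts.

- **(G1)** For smooth functions with derivatives in $L^2(\gamma)$, $\mathbb E\langle\varphi_j,\psi_j\rangle=\langle\mathbb ED^j\varphi(G),\mathbb ED^j\psi(G)\rangle/j!$. For unit $\theta$, $\mathbb E\partial_\theta^j\varphi(G)=\mathbb E[\varphi(G)\mathrm{He}_j(\langle\theta,G\rangle)]$.
- **(G2)** If $\varphi:\mathbb R^d\to\mathbb R^d$ is 1-Lipschitz, then $\sum_jj\|\varphi_j\|^2\le d$.
- **(G3)** $U_\rho$ multiplies $\varphi_j$ by $\rho^j$, and $\|D^jU_\rho\varphi(x)\|_{\rm HS}^2\le j!\,\eta^{-2j}\,U_\rho(|\varphi|^2)(x)$.

## III. Input Convex Networks as Stopping Problems

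The following lemma is the basis of all the representation results.

**Lemma 1.** *Let $g$ be an ICNN of depth at most $\ell$ with $\beta$-growth. Let $X$ be admissible and $\delta\in(0,1)$. Then there is a smooth, convex, Lipschitz function $\tilde g\le g$ such that*
$$\mathbb E(g-\tilde g)(X)\le\delta\beta d,\qquad\sup_x\|D^k\tilde g(x)\|_*\le C_k\,\beta d\,(L^2/\delta^3)^k\quad(k\ge2).$$

The proof occupies this section. Assume (3).

We first reduce to ReLU activations. Replace each $\sigma_j$ by the maximum of finitely many supporting lines, including one at the value its argument takes when $x=0$. As lines are added, the resulting networks increase to $g$, and they all satisfy (3). By dominated convergence, one of them has mean error at most $\delta d/3$ at $X$.

A convex nondecreasing piecewise linear function of $p$ is a constant plus a nonnegative combination of $p$ and shifted ReLUs. The linear term can be absorbed into skip connections. It therefore suffices to treat a ReLU network of depth at most $\ell$, with error $2\delta d/3$.

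### A. The exact stopping form

Duplicate neurons and absorb the weights into the affine functions. The network then lives on a finite rooted forest with at most $\ell$ levels:
$$g=a_0+\sum_{b\text{ root}}z_b,\qquad z_b=(p_b)_+,\qquad p_b=a_b+\sum_{c\in\mathrm{ch}(b)}z_c.$$
Here $\mathrm{ch}(b)$ is the set of children of $b$. Write $c\succeq b$ if $c$ is $b$ or a descendant of $b$. An *antichain* is a possibly empty set of pairwise incomparable nodes.

A *subforest* $S$ is a set closed under taking parents. Its boundary $\partial S$ consists of the nodes outside $S$ that are roots or have their parent in $S$. Put $a_S=a_0+\sum_{b\in S}a_b$. Substituting $a_b=p_b-\sum_{c\in\mathrm{ch}(b)}z_c$ gives
$$g-a_S=\sum_{b\in S}(p_b)_-+\sum_{b\in\partial S}(p_b)_+.\tag{5}$$
Thus $g=\max_Sa_S$. The maximum at $x$ is attained by
$$S(x)=\{b:\ p_c(x)>0\text{ for all }c\preceq b\}.$$

Fix a subforest $S$ and delete all other neurons. The new output is $g_S=\max_{S'\subset S}a_{S'}\le g$. The new neuron value $z_b^S\le z_b$ is the maximum of $\sum_ca_c$ over possibly empty subtrees of $S$ rooted at $b$. Define
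$$r_b=-\sum_{c\in S,\,c\succeq b}a_c,\qquad v_b=\nabla r_b,\qquad n_b=z_b^S+r_b.$$
With roots and children now taken in $S$,
$$n_b=\max\Big\{r_b,\sum_{c\in\mathrm{ch}(b)}n_c\Big\},\qquad g_S=a_S+\sum_{b\text{ root}}n_b.\tag{6}$$
This is a stopping problem: one either takes the affine payoff $r_b$ or continues to the children. Hence $n_b$ is the maximum of $\sum_{c\in A}r_c$ over antichains $A$ in the subtree of $b$. In particular, every antichain $A\subset S$ satisfies
$$\sum_{b\in A}(r_b)_+\le g_S-a_S.\tag{7}$$

Given $B\subset S$, define $\hat n_b$ in the same way, but allow only antichains contained in $B$. Then
$$0\le\hat n_b\le n_b\le\hat n_b+\sum_{c\in S\setminus B,\,c\succeq b}(r_c)_+.\tag{8}$$
Define the masses
$$M_b=\max\Big\{|v_b|\mathbf 1_{b\in B},\sum_{c\in\mathrm{ch}(b)}M_c\Big\},\qquad M=\sum_{b\text{ root}}M_b.$$
Then $M$ is the maximum of $\sum_{b\in A}|v_b|$ over antichains $A\subset B$. Also, $\sum_{b\in A}M_b\le M$ for every antichain in $S$. By adding an arbitrarily small number to the first entry of each maximum, we may assume that all $M_b$ are positive.

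Consider the random path from $b$ that moves from $c$ to a child $c'$ with probability $M_{c'}/M_c$, and otherwise ends. It visits $c$ with probability $M_c/M_b$, and it meets an antichain at most once. Therefore
$$\hat n_b(x)-\hat n_b(0)\le M_b\,\mathbb E_{\rm path}\max_{c\in\mathrm{path}\cap B}\frac{|\langle v_c,x\rangle|}{M_c},$$
where an empty maximum is zero. Each maximum involves at most $\ell$ linear forms of norm at most one. The subgaussian tail bound and Minkowski's inequality give
$$\big(\mathbb E(\hat n_b(X)-\hat n_b(0))_+^4\big)^{1/4}\le C\sqrt L\,M_b.\tag{9}$$

### B. The pruned network

We now choose $S$ and $B$ so that both the mass and the approximation error are small. Call $b$ *inactive* if $p_b(0)<0$. For $t\ge C\sqrt L$, with $C$ large, define the subforest
$$S_t=\{b:\ \mathbb P(c\in S(X))\ge t^{-2}\text{ for every inactive }c\preceq b\}.$$
Every $b\in\partial S_t$ is inactive and satisfies $\mathbb P(b\in S(X))<t^{-2}$.

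*Step 1: the payoffs.* By (3) and convexity, $-g(x)\le g(-x)$. Since $a_{S(x)}$ is affine,
$$-a_{S(x)}(0)=a_{S(x)}(2x)-2g(x)\le g(2x)+2g(-x)\le3d+6|x|^2.$$
Applying (5) at the origin, to $S_t$ and to $S(X)$, gives
$$-a_{S_t}(0)=\sum_{b\in S_t}(p_b(0))_-\le t^2\,\mathbb E\sum_{b\in S(X)}(p_b(0))_-\le27t^2d.$$
Now evaluate (7) at $tG$ and use (3). For every antichain $A$ in $S_t$,
$$\sum_{b\in A}\mathbb E(r_b(tG))_+\le29t^2d.\tag{10}$$

*Step 2: the mass.* Let $B_t=\{b\in S_t:r_b(0)\ge-t|v_b|\}$. For $b\in B_t$,
$$\mathbb E(r_b(tG))_+\ge t|v_b|\,\mathbb E(G_1-1)_+.$$
By (10), the pair $(S_t,B_t)$ has mass
$$M\le Ctd.\tag{11}$$

If $b\in S_t\setminus B_t$, then either $r_b$ is a negative constant or $r_b(0)=-u|v_b|$ with $u>t$. In the latter case,
$$\mathbb E(r_b(X))_+\le C|v_b|e^{-u^2/8},$$
$$\mathbb E(r_b(tG))_+\ge t|v_b|\,\mathbb P(G_1\ge u/t+1)\ge c|v_b|e^{-9u^2/(2t^2)}.$$
For $t\ge9$, the ratio of these expectations is at most $Ce^{-t^2/16}$. Each level of the forest is an antichain, so (10) yields
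$$\sum_{b\in S_t\setminus B_t}\mathbb E(r_b(X))_+\le C\ell t^2e^{-t^2/16}d\le d/t.\tag{12}$$

*Step 3: the pruning error.* Put
$$e_t=\mathbb E\big[g(X)-a_{S(X)\cap S_t}(X)\big]\ge\mathbb E(g-g_{S_t})(X).$$
Because the forest is finite, $e_t=0$ for large $t$. Group the nodes of $S_{2t}\setminus S_t$ by their ancestor in $\partial S_t$. This gives
$$e_t-e_{2t}\le\sum_{b\in\partial S_t\cap S_{2t}}\mathbb E\big[\mathbf 1_{b\in S(X)}\,z_b^{S_{2t}}(X)\big].$$

Use the quantities of Section III-A for the pair $(S_{2t},B_{2t})$. Each $b$ in the sum is inactive, so $z_b^{S_{2t}}(0)=0$. Hence $r_b(0)=n_b(0)\ge\hat n_b(0)\ge0$. In particular, $b\in B_{2t}$ and $|v_b|\le M_b$. By (8),
$$z_b^{S_{2t}}(X)\le\hat n_b(X)-\hat n_b(0)+|\langle v_b,X\rangle|+\sum_{c\in S_{2t}\setminus B_{2t},\,c\succeq b}(r_c(X))_+.$$
Apply Hölder's inequality with (9) and $\mathbb P(b\in S(X))<t^{-2}$. The nodes $b$ form an antichain, so (11) and (12) give
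$$e_t-e_{2t}\le C\sqrt L\,t^{-3/2}\cdot td+d/t.$$
Summing over $t,2t,4t,\dots$ shows that $e_t\le Cd\sqrt{L/t}$.

Now fix $t=CL/\delta^2$ with $C$ large, and let $(S,B)=(S_t,B_t)$. By (8), (11) and (12), the function $\hat g=a_S+\sum_{b\text{ root}}\hat n_b$ satisfies
$$\hat g\le g,\qquad\mathbb E(g-\hat g)(X)\le\delta d/3,\qquad M\le CLd/\delta^2.\tag{13}$$

### C. The smoothed network

Let $\lambda>0$. Define $\tilde n_b$ from the leaves upward, writing $m_b=\sum_{c\in\mathrm{ch}(b)}\tilde n_c$. Set $\tilde n_b=m_b$ if $b\notin B$, and
$$\tilde n_b=\lambda M_b\log\big(e^{r_b/(\lambda M_b)}+e^{m_b/(\lambda M_b)}\big)\qquad\text{if }b\in B.$$
These functions are smooth and convex.

If the subtree of $b$ has at most $h$ levels, then
$$0\le\tilde n_b-\hat n_b\le\lambda M_b\log(h+1).\tag{14}$$
Indeed, induction gives $m_b\le\hat n_b+\lambda M_b\log h$. For $b\in B$ we also have $r_b\le\hat n_b$, so the two exponentials sum to at most $(1+h)e^{\hat n_b/(\lambda M_b)}$. The lower bound holds because log-sum-exp dominates the maximum.

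Next we claim that
$$\|D^k\tilde n_b(x)\|_*\le C_k\lambda^{1-k}M_b\qquad(k\ge1),\tag{15}$$
with constants independent of the depth. We use induction on $k$ and, for fixed $k$, on the number of levels. The case $b\notin B$ follows by summing over the children.

For $b\in B$, write
$$\tilde n_b=m_b+\lambda M_b\,\phi(\omega),\qquad\phi(\omega)=\log(1+e^\omega),\qquad\omega=\frac{r_b-m_b}{\lambda M_b}.$$
Put $p=\phi'(\omega)\in(0,1)$. Since $\phi''=\phi'(1-\phi')$, we have $|\phi^{(j)}(\omega)|\le C_j'p$ for $j\ge1$. For $k=1$, the identity $\nabla\tilde n_b=(1-p)\nabla m_b+pv_b$ gives (15) with $C_1=1$.

For $k\ge2$, the chain rule gives
$$D^k\tilde n_b=(1-p)D^km_b+E.$$
The remainder $E$ is a sum over partitions of the $k$ indices into $j\ge2$ blocks, with terms
$$\lambda M_b\,\phi^{(j)}(\omega)\,D^{k_1}\omega\otimes\dots\otimes D^{k_j}\omega,\qquad k_1+\dots+k_j=k.$$
All $k_i$ are smaller than $k$, so $\|D^{k_i}\omega\|_*\le2C_{k_i}\lambda^{-k_i}$. Hence $\|E\|_*\le p\,C_k\lambda^{1-k}M_b$, for a constant $C_k$ determined by the lower orders. The induction on levels gives $\|D^km_b\|_*\le C_k\lambda^{1-k}M_b$ with the same constant. The weights $1-p$ and $p$ sum to one, which proves (15).

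Finally, take $\lambda=c\delta^3/L^2$, so that $\lambda ML\le\delta d/3$, and set
$$\tilde g=a_S+\sum_{b\text{ root}}\tilde n_b-\lambda ML.$$
By (13)–(15), this function has the properties stated in Lemma 1. ∎

## IV. Error Analysis

### A. Depth collapse

**Proposition 1.** *Consider an ICNN $g$ on $\mathbb R^d$ of any width. Assume*

1. *its depth is at most $\ell$;*
2. *it is differentiable and $\nabla g$ is $\beta$-Lipschitz.*

*Then, for every $\varepsilon\in(0,1)$, there is a network*
$$h(x)=\langle a,x\rangle+\sum_{k=1}^KW_k\,(\langle\theta_k,x\rangle+b_k)_+^2,\qquad W_k\in\mathbb R,\tag{16}$$
*such that*
$$K\le C_\varepsilon L^{C_\varepsilon}d,\qquad\|\nabla g-\nabla h\|\le\varepsilon\beta\sqrt d.$$

**Remark 1.** Apart from the signs and the linear term, (16) is the architecture used in [1]. The linear dependence on $d$ is optimal. For $g=|x|^2/2$ one needs $K\ge(1-\varepsilon^2)d$, because $\nabla h-a$ takes values in a space of dimension at most $K$.

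**Remark 2.** Suppose the prior is $\gamma$, and $f(\cdot;y)$ satisfies the two assumptions for all $f\in\mathcal F$ and all $y$. By (2), the exact Bayes map $\nabla_x\bar f(\cdot;Y)$ is then within
$$\sqrt{2\beta\epsilon_{\mathcal F}}+\varepsilon\beta\sqrt d$$
of the set of gradients of networks (16), in root mean square over $Y$. For depth $\exp(d^{o(1)})$, a small bias is therefore possible only if the Bayes map is already close to a one-hidden-layer map of width $d^{1+o(1)}$.

*Proof.* Let $\beta=1$. Apply Lemma 1 with $X=G$ and $\delta=\varepsilon^2/18$. For all $x,u$,
$$\tilde g(x)+\langle\nabla\tilde g(x),u\rangle\le g(x+u)\le g(x)+\langle\nabla g(x),u\rangle+|u|^2/2.$$
Taking $u=\nabla\tilde g(x)-\nabla g(x)$ gives
$$|\nabla\tilde g-\nabla g|^2\le2(g-\tilde g).\tag{17}$$
Hence $\|\nabla\tilde g-\nabla g\|\le\varepsilon\sqrt d/3$.

Let $k=\lceil9/\varepsilon^2\rceil$, and let $P$ be the Hermite truncation of $\tilde g$ at degree $k+1$. Then $\nabla P$ is the truncation of $\nabla\tilde g$ at degree $k$. Truncation is an $L^2$ contraction, so (G2) applied to $\nabla g$ gives
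$$\|\nabla g-\nabla P\|\le\sqrt{d/k}+\varepsilon\sqrt d/3\le2\varepsilon\sqrt d/3.$$
Apply (4) to the tensors $\mathbb ED^j\tilde g(G)$ for $2\le j\le k+1$. By (G1) and Lemma 1,
$$P(x)=\text{affine}+\sum_ic_i\,\mathrm{He}_{j_i}(\langle\theta_i,x\rangle),\qquad\sum_i|c_i|\le C_\varepsilon L^{2k+2}d.$$

For a polynomial $\varphi$ of one variable, Taylor's formula reads
$$\begin{aligned}\varphi(s)={}&\varphi(0)+\varphi'(0)s+\tfrac12\varphi''(0)\big(s_+^2+(-s)_+^2\big)\\&+\tfrac12\int_0^\infty\big[\varphi'''(b)(s-b)_+^2-\varphi'''(-b)(-s-b)_+^2\big]\,db.\end{aligned}$$
For unit $\theta$ and $b\ge0$, the gradient of $(\langle\theta,x\rangle-b)_+^2$ has norm at most $2e^{-b^2/4}$.

Consequently, $\nabla P$ is a constant vector plus the expectation of a random signed neuron gradient whose norm is at most $C_\varepsilon L^{2k+2}d$. The average of $K$ independent copies has mean square error at most $C_\varepsilon L^{4k+4}d^2/K$. For some $K\le C_\varepsilon L^{4k+4}d$, a realization therefore has error at most $\varepsilon\sqrt d/3$. ∎

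### B. The single-neuron test

For a vector field $Q:\mathbb R^d\to\mathbb R^d$, define
$$\kappa(Q)=\sup_{|\theta|=1}\big\|\,\mathbb E[\langle\theta,Q(G)\rangle\mid\langle\theta,G\rangle]\,\big\|.$$
This is the largest correlation of $Q$ with a unit-norm gradient of a single ridge function.

**Proposition 2.** *Consider an ICNN $g$ of any width, not necessarily smooth. Assume*

1. *$g$ has depth at most $\ell$ and $\beta$-growth;*
2. *$Q$ is 1-Lipschitz and $\mathbb EQ(G)=0$.*

*Then, for every $\varepsilon\in(0,1)$,*
$$|\mathbb E\langle\nabla g(G),Q(G)\rangle|\le\beta d\,\big(\varepsilon+C_\varepsilon L^{C_\varepsilon}\kappa(Q)\big).$$

*Proof.* Assume (3) and $\varepsilon\le1/2$. It suffices to prove the bound without the absolute value, and with $C\varepsilon$ in place of $\varepsilon$.

For a convex function $\varphi\le d+|x|^2$, evaluate the tangent plane at $x+\nabla\varphi(x)/4$. This gives
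$$|\nabla\varphi(x)|^2\le8\big(d+2|x|^2-\varphi(x)\big).\tag{18}$$
By Jensen's inequality, $\|\nabla g\|^2\le24d$.

Put $\eta=\varepsilon$, $\rho=\sqrt{1-\eta^2}$, $k=\lceil\varepsilon^{-2}\rceil$ and $R=U_\rho Q$. By (G2), $\|Q-U_\rho R\|\le\varepsilon\sqrt d$. It therefore suffices to bound
$$\mathbb E\langle\nabla g(G),U_\rho R(G)\rangle=\mathbb E\langle\nabla g(X_0),R(G)\rangle,\qquad X_0=\rho G+\eta G',$$
where $G'$ is an independent copy of $G$. The field $R$ is centered and 1-Lipschitz. Applying (G3) to $\nabla\langle u,Q\rangle$ gives
$$\|D^j\langle u,R\rangle(x)\|_{\rm HS}\le C_\varepsilon|u|\qquad(1\le j\le k).\tag{19}$$

Let $\tau\in(0,1)$, to be chosen depending only on $\varepsilon$. Put $\Psi=\mathrm{id}+\tau R$. The vector $X=\rho\Psi(G)+\eta G'$ is admissible. Take $\tilde g$ from Lemma 1 with $\delta=\varepsilon\tau$. Convexity of both functions and $\tilde g\le g$ imply
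$$\begin{aligned}\rho\tau\,\mathbb E\langle\nabla g(X_0),R(G)\rangle&\le\mathbb Eg(X)-\mathbb Eg(X_0)\\&\le\delta d+\mathbb E\tilde g(X)-\mathbb E\tilde g(X_0)\\&\le\delta d+\rho\tau\,\mathbb E\langle\nabla\tilde g(X),R(G)\rangle.\end{aligned}$$
The last expectation equals $\mathbb E\langle F(G),R(G)\rangle$, where $F=V\circ\Psi$ and $V=U_\rho\nabla\tilde g$.

Since $\mathbb E\tilde g(X)\ge-d$, (18) gives $\|F\|^2\le\mathbb E|\nabla\tilde g(X)|^2\le80d$. By (G1) and (G2),
$$\mathbb E\langle\nabla g(X_0),R(G)\rangle\le C\varepsilon d+\sum_{j=1}^k\frac1{j!}\big\langle\mathbb ED^jF(G),\mathbb ED^jR(G)\big\rangle.\tag{20}$$

By the chain rule, $D^jF=(D^jV)\circ\Psi+E_j$. Each term of $E_j$ is a tensor $(D^iV)\circ\Psi$, with $i\le j$, whose input indices are contracted with the identity or with derivatives of $\tau R$. At least one derivative of $\tau R$ occurs. By (19), each such contraction multiplies the Hilbert–Schmidt norm by at most $C_\varepsilon\tau$.

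By (G3), $\mathbb E\|(D^iV)(\Psi(G))\|_{\rm HS}^2\le C_\varepsilon d$, with a constant independent of $\tau$. Also $\|\mathbb ED^jR(G)\|_{\rm HS}\le\sqrt{j!\,d}$. The terms $E_j$ thus contribute at most $C_\varepsilon\tau d$ to (20). Choose $\tau$ so that this is at most $\varepsilon d$.

The remaining tensor is
$$\mathbb E(D^jV)(\Psi(G))=\rho^j\,\mathbb ED^{j+1}\tilde g(X).$$
It is symmetric, and its nuclear norm is at most $C_\varepsilon L^{2k+2}d$. For every unit $\theta$,
$$\big|\langle\theta^{\otimes(j+1)},\mathbb ED^jR(G)\rangle\big|=\rho^j\big|\mathbb E[\langle\theta,Q(G)\rangle\mathrm{He}_j(\langle\theta,G\rangle)]\big|\le\sqrt{j!}\,\kappa(Q).$$
An application of (4) completes the proof. ∎

### C. A bias that width cannot remove

Consider the weakly nonlinear observation model
$$X\sim\gamma,\qquad Y=X+\delta Q(X)+W,\tag{21}$$
where $W\sim\gamma$ is independent of $X$. If the states are i.i.d., (21) describes every step of a filtering problem whose exact filter forgets its initial condition at once.

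**Proposition 3.** *Consider the model (21) and a measurable family of potentials $f(\cdot;y)$. Assume*

1. *$Q=\nabla q$ is 1-Lipschitz and centered, and $\|Q\|^2\ge c_0d$ for some $c_0>0$;*
2. *each $f(\cdot;y)$ is an ICNN of depth at most $\ell$ with $\beta$-growth.*

*Then there are $c,\delta_0>0$, depending only on $c_0$, with the following property. For each $\delta\in(0,\delta_0]$ there is $C_1=C_1(\beta,\delta)$ such that, if $C_1L^{C_1}\kappa(Q)\le1$, then*
$$\mathbb E\,W_2^2\big(\nabla_xf(\cdot;Y)\#\gamma,\ P_{X|Y}\big)\ge c\,\delta^2d.$$
*The Kalman update $N(Y/2,I/2)$, which ignores $Q$, has error at most $\delta^2d/2$ in the same sense.*

**Remark 3.** If $\kappa(Q)$ is polynomially small in $d$, the bound holds for large $d$ at any width and for depth up to $\exp(d^{c'})$, for some $c'>0$. For classes with $\beta$-Lipschitz gradients, (2) then gives $\epsilon_{\mathcal F}\ge c\delta^2d/(2\beta)$.

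A matrix version of the quadratic sensor of [1] is an example. Take symmetric $n\times n$ matrices with inner product $\frac n2\operatorname{tr}(xy)$, so that $d=n(n+1)/2$. Let $Q(x)$ be the centered version of $\min(x^2,9)/6$, defined by spectral calculus. It is a 1-Lipschitz gradient, and $\|Q\|^2/d\to1/36$ by the semicircle law. It differs from the second-degree Hermite field $(x^2-\mathbb EG^2)/6$ by an exponentially small amount in $L^2(\gamma)$. Since $|\langle\theta,\theta^2\rangle|\le\sqrt{2/n}$ for unit $\theta$, we get $\kappa(Q)\le Cd^{-1/4}$.

*Proof.* The relative entropy of the joint law (21) with respect to the same law with $\delta=0$ is $\delta^2\|Q\|^2/2\le\delta^2d/2$. The chain rule and Talagrand's transport inequality [19] give the claim about the Kalman update.

Let $e^2$ denote the error of $f$. We may assume $e\le\delta\sqrt d$. Let $G$ be independent of $Y$, and put $\hat X=\nabla_xf(G;Y)$. Given $Y$, couple $X$ optimally with $\hat X$.

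Because $f$ is convex, the pair $(Y/2+G/\sqrt2,\hat X)$ is also optimally coupled given $Y$. By the triangle inequality for $W_2$, its root mean square distance is at most $2\delta\sqrt d$. Hence $Z=\sqrt2(X-Y/2)$ satisfies $\mathbb E|Z-G|^2\le C\delta^2d$, and
$$\mathbb Eq(Z)-\mathbb Eq(G)=\mathbb E\langle Q(G),Z-G\rangle+O(\delta^2d).$$
We have $\mathbb E\langle Q(G),Y\rangle=0$ and $|\mathbb E\langle Q(G),G\rangle|\le d\,\kappa(Q)$. Proposition 2, applied for each $y$, gives $|\mathbb E\langle Q(G),\hat X\rangle|\le2\delta^2d$ if $C_1$ is large. Thus
$$|\mathbb Eq(Z)-\mathbb Eq(G)|\le e\sqrt{2d}+C\delta^2d.\tag{22}$$

On the other hand, (21) gives $Z=Z_0-\delta Q(X)/\sqrt2$, where $Z_0=(X-W)/\sqrt2\sim\gamma$ has correlation $1/\sqrt2$ with $X$. Therefore
$$\mathbb Eq(Z)-\mathbb Eq(G)=-\frac\delta{\sqrt2}\sum_j2^{-j/2}\|Q_j\|^2+O(\delta^2d).$$
By (G2) and Jensen's inequality, the sum is at least $c_0\,2^{-1/(2c_0)}d$. Comparing with (22) proves the result for small $\delta$. ∎

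### D. The variance

Let $J_N$ be the empirical version of (1), formed from $N\ge2$ independent copies of $(\bar X,X,Y)$. Let $\hat f$ minimize $J_N$ over $\mathcal F$.

**Proposition 4.** *Assume*

1. *the data lie in a compact set $\mathcal X\times\mathcal Y$, contained in the centered ball of radius $R$ in $\mathbb R^{\bar d}$, and conjugates are taken over $\mathcal X$;*
2. *every $f\in\mathcal F$ has the form $f_0(x)+g(x,y)$, where $f_0$ is a fixed continuous function and $g$ is a $\Lambda$-Lipschitz ICNN on $\mathbb R^{\bar d}$ of depth at most $\ell$.*

*Then, for every data distribution,*
$$\mathbb EJ(\hat f)-\inf_{\mathcal F}J\le C\Lambda R\,\ell\,\bar d^{\,3/2}\,\frac{\log^2N}{\sqrt N}.$$

**Remark 4.** The width and the weights do not appear. The bound is uniform over the data distribution, so it applies at every time step of the resampled particle system of [1] whenever assumption 1 holds. Up to logarithms, it has the form $C_{\mathcal F}/\sqrt N$ anticipated in [1], with $C_{\mathcal F}$ polynomial in dimension and depth.

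*Proof.* Constants cancel in $J$, so let $g(0)=0$. By the reduction in Section III, it suffices to consider ReLU networks below $g$. Such networks are also $\Lambda$-Lipschitz, and they converge to $g$ uniformly on the ball.

Use (6) with $S=B$ equal to the whole forest. Since $a_S\le g$, we have $|\nabla a_S|\le\Lambda$. Evaluate (7) at $tG$, with $G$ standard Gaussian in $\mathbb R^{\bar d}$. Dividing by $t$ and letting $t\to\infty$ gives $M\le C\Lambda\sqrt{\bar d}$.

The function $(n_b-n_b(0))/M_b$ is 1-Lipschitz and has the form
$$\max\{\langle\theta,\cdot\rangle-s,\ u-s'\}.$$
Here $|\theta|\le1$, and $u$ is a convex combination of zero and the corresponding functions of the children. Also $s,s'\ge0$ and $\min(s,s')=0$. On the ball, $s$ and $s'$ can be capped at $2R$.

By the contraction principle, the Rademacher average of the pointwise maxima of two classes is at most the sum of their averages. Each level therefore adds at most $CR/\sqrt k$ to the average on any $k$ points. The class of all $g$ thus has Rademacher average at most $A/\sqrt k$, where $A=C\Lambda R\ell\sqrt{\bar d}$. Its fat-shattering dimension at scale $\varepsilon$ is consequently at most $CA^2/\varepsilon^2$.

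We use the following bound of Alon, Ben-David, Cesa-Bianchi and Haussler [20]. A class bounded by $b$, with fat-shattering dimension $v$ at scale $\varepsilon/4$, has on any $k$ points a uniform $\varepsilon$-net of log-cardinality at most $C(v+1)\log^2(Ckb/\varepsilon)$.

Apply this bound to an $\varepsilon/\Lambda$-net of the ball, which has at most $(C\Lambda R/\varepsilon)^{\bar d}$ points. The entropy of our class in the supremum norm is then at most
$$CA^2\bar d^{\,2}\varepsilon^{-2}\log^2(C\Lambda R/\varepsilon).$$

Conjugation is 1-Lipschitz in the supremum norm. The same entropy bound therefore holds for the integrands of $J(f)-J(f_0)$, which are bounded by $2\Lambda R$. Dudley's integral, truncated at $\Lambda R/\sqrt N$, bounds their expected uniform deviation by $CA\bar d\log^2N/\sqrt N$. The expected excess risk is at most twice this quantity. ∎

## V. The Min-Max Formulation

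In computations, the conjugate in (1) is replaced by an inner maximization:
$$\mathbb Ef^*(G)=\sup_T\ \mathbb E\big[\langle G,T(G)\rangle-f(T(G))\big].\tag{23}$$
The method of [4] takes $T=\nabla\psi$, with $\psi$ an ICNN. The authors of [1] report better results when $T$ is an unconstrained residual network. The next result shows that this relaxation can be necessary, even when $f$ has the architecture of [1].

**Proposition 5.** *There is an absolute constant $c>0$ and, for each even $d$, a function $f$ on $\mathbb R^d$ with the following properties.*

1. *Up to a constant, $f$ is a positive combination of $3d$ squared ReLU neurons. It is $\frac12$-strongly convex, and $\nabla f$ is $\frac32$-Lipschitz.*
2. *For every $i$, a residual ReLU network with $i$ blocks of width $O(d)$ approximates $\nabla f^*$ within $C2^{-i}\sqrt d$ in $L^2(\gamma)$.*
3. *For every $\beta$ there is $c_\beta>0$ such that the following holds for all sufficiently large $d$. Every ICNN $\psi$ with $\beta$-growth and depth at most $\exp(d^{c_\beta})$ satisfies*
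$$\|\nabla\psi-\nabla f^*\|\ge c\sqrt d.$$
*In particular, $T=\nabla\psi$ misses the supremum in (23) by at least $c^2d/4$.*

**Remark 5.** Extension complexity cannot detect this obstruction, because $f^*$ is the value of a quadratic program with $O(d)$ variables and constraints. Some restriction on the depth is needed. The maximum of $\exp(O(d))$ tangent planes of $f^*$ is an ICNN with 2-growth, and by the argument for (17) it can achieve any fixed relative accuracy in high dimension.

*Proof.* Write $d=2n$ and $x=(v,w)$. Let $H$ be an orthogonal $n\times n$ matrix with entries bounded in absolute value by $\sqrt{2/n}$, such as the discrete cosine transform. Put
$$\varphi(s)=\tfrac12s|s|-\sqrt{2/\pi}\,s,\qquad u(s)=\varphi'(s)=|s|-\sqrt{2/\pi}.$$
For a small absolute constant $\delta\le1/6$, define
$$f(x)=\tfrac12|x|^2+\delta F(x),\qquad F(x)=\sum_{j=1}^n\varphi(v_j+w_j)+\sum_{j=1}^n\varphi((Hw)_j).$$
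With $s=v+w$ and $z=H^\top u(Hw)$, where $u$ acts entrywise,
$$\nabla F=(u(s),\ u(s)+z).$$
This map is 3-Lipschitz, which gives the stated bounds on $f$.

Since $s|s|/2=s_+^2-s^2/2$, the function $f$ is a positive combination of $d$ squared ReLUs plus a strictly convex quadratic. Up to a constant, the quadratic is a sum of $2d$ squared ReLUs. This proves the first claim.

The map $T=\nabla f^*$ solves
$$T(x)=x-\delta\nabla F(T(x)).\tag{24}$$
The iteration of (24), started at the identity, contracts by a factor $1/2$. Each step is a ReLU block of width $O(d)$ with a skip connection from the input. Since $\|\nabla F\|\le C\sqrt d$, the second claim follows.

For the third claim we construct a test field. Let $x\sim\gamma$. Each $z_j$ is a sum of independent centered variables, with variance $1-2/\pi$ and bounded fourth moment. Hence $\mathbb E[z_j\tanh z_j]\ge c$. For unit $\theta\in\mathbb R^n$,
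$$\mathbb E(\partial_\theta z_j)^2=\sum_lH_{lj}^2(H\theta)_l^2\le2/n.$$
By the Poincaré inequality in the direction $\theta$, every Lipschitz function $\chi$ satisfies
$$\big\|\mathbb E[\chi(z_j)\mid\langle\theta,w\rangle]-\mathbb E\chi(z_j)\big\|\le\operatorname{Lip}(\chi)\sqrt{2/n}.\tag{25}$$

Put $\chi_j=\tanh-\,\mathbb E\tanh z_j$. Let $Q$ have zero $w$-component and $v$-component
$$Q^v_j=\tanh(v_j)\,\chi_j(z_j).$$
The field $Q$ is centered and 3-Lipschitz, its entries are bounded by 2, and $\|Q\|\le\sqrt n$.

Let $\theta=(\theta^v,\theta^w)$ be a unit vector. Condition $\langle\theta,Q\rangle$ on $(v,\langle\theta^w,w\rangle)$. The variables $\tanh(v_j)$ are centered, mutually independent, and independent of $w$. So (25) bounds the second moment of the result by $2/n$. Thus
$$\kappa(Q)\le\sqrt{2/n}.\tag{26}$$

It remains to show that $T$ correlates with $Q$. Substituting (24) into itself gives $\|T-(x-\delta\nabla F)\|\le C\delta^2\sqrt n$. One more substitution shows that the $v$-component of $T$ is
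$$T^v=v-\delta\,u(s-\delta\xi)+O(\delta^3\sqrt n)\quad\text{in }L^2(\gamma),\qquad\xi=2u(s)+z.$$
Moreover,
$$\big|u(s_j-\delta\xi_j)-u(s_j)+\delta\operatorname{sign}(s_j)\xi_j\big|\le2\delta|\xi_j|\,\mathbf 1_{|s_j|\le\delta|\xi_j|}.$$
The event on the right has probability at most
$$\mathbb P(|s_j|\le\delta^{1/2})+\mathbb P(|\xi_j|\ge\delta^{-1/2})\le C\delta^{1/2}.$$
By the Cauchy–Schwarz inequality, we obtain
$$T_j^v=\Gamma(v_j,w_j)+\delta^2\operatorname{sign}(s_j)\,z_j+E_j,\qquad\sum_j\mathbb E|E_j|\le C\delta^{9/4}n,$$
where $\Gamma(v_j,w_j)=v_j-\delta u(s_j)+2\delta^2\operatorname{sign}(s_j)u(s_j)$ is bounded in $L^2$.

Apply (25) with $\theta$ the $j$th coordinate vector, both to $\chi_j$ and to the Lipschitz function $t\mapsto t\chi_j(t)$. This gives
$$\mathbb E\langle T,Q\rangle=\delta^2\sum_j\mathbb E[\tanh(v_j)\operatorname{sign}(s_j)]\;\mathbb E[z_j\tanh z_j]+O(\sqrt n)+O(\delta^{9/4}n).$$
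The first factor is the positive constant $\mathbb E[|\tanh v_1|\,\mathbf 1_{|v_1|>|w_1|}]$. Fix $\delta$ small enough. Then $\mathbb E\langle T,Q\rangle\ge c_1n$ for large $n$, with $c_1>0$ absolute.

Now apply Proposition 2 to $\psi$ and $Q/3$, with $\varepsilon$ small in terms of $c_1$ and $\beta$. By (26),
$$\mathbb E\langle\nabla\psi,Q\rangle\le c_1n/2$$
whenever $\ell\le\exp(d^{c_\beta})$ and $d$ is large. Hence $\|T-\nabla\psi\|\ge c_1\sqrt n/2$.

The last assertion follows from strong convexity, which gives $f^*(x)-\langle x,y\rangle+f(y)\ge|y-T(x)|^2/4$. ∎

## VI. Discussion

These results locate the difficulty of high dimension for input convex potentials. For Lipschitz, jointly input convex networks and bounded data, the variance is polynomial at any width. The obstacle is the bias. Under a Gaussian reference, a smooth network of depth $\exp(d^{o(1)})$ does essentially no better than one signed hidden layer of nearly linear width. Representing the map through a conjugate, as the relaxed min-max formulation does, reaches maps that such networks cannot.

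The results have limits. The representation theorems use a Gaussian reference measure and scalar activations, so max-pooling units are not covered. Proposition 1 requires smoothness, its exponent $C_\varepsilon$ is of order $\varepsilon^{-2}$, and the shallow network it produces need not be convex. Proposition 3 concerns maps of the form $\nabla_xf$, as in the error analysis of [1], and not maps of the form $\nabla_xf^*$. Lemma 1 already holds for subgaussian laws, and extending Proposition 1 to non-Gaussian priors is a natural next step.
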